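\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Information Consistency for t-process Regression with Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Information consistency of the t-process regression model with independent errors was obtained by Wang, Noh, Lee and Shi from a variational regret bound and a growth condition on a log-determinant. We give an elementary proof. Since the estimated random effects maximize the h-likelihood, they can be compared with a single trial point, at which the scale of the regression process is $n^{-1/2}$. There the log-determinant is bounded by a trace, so the growth condition is not needed. The original argument bounds the divergence from above only, and we add the lower bound using the score equations. Two regularity requirements on the estimators, absent from the original list of conditions, are made explicit. Examples show that consistency of the estimators cannot replace them.
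\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that a response $y$ depends on a covariate $x\in\mathcal X\subset R^p$ through
\[
y=f_0(x)+\epsilon ,
\]
with $f_0$ fixed and unknown. A process regression model fits such data by putting a random function in the place of $f_0$. The fit is called information consistent when the Kullback-Leibler divergence between the true and the fitted densities of the responses at $n$ covariate values is $o(n)$.

For Gaussian process regression (GPR), \cite{SKF08} derived this property from a regret bound. It was extended to non-Gaussian responses by \cite{WS14}, to the extended t-process by \cite{WSL17} and to other heavy-tailed processes by \cite{CSL17}; later versions include \cite{ZCWW18} and \cite{WLS20}. Theorem 1 of \cite{WNLS17}, hereafter WNLS, gives it for a model in which the regression function and the errors are independent t-processes, with random scales estimated by h-likelihood. Their proof reduces $f_0$ to a kernel expansion on the design, constructs an auxiliary Gaussian posterior, applies Fenchel-Legendre duality, compares two maximizers and integrates over the random effects. It also assumes that the kernel matrix $K$ satisfies
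\begin{equation}\label{logdet}
E\log|I_n+cK|=o(n)\quad\text{for every }c>0 .
\end{equation}

A shorter route is known for GPR with a fixed kernel and a known variance. The negative log-likelihood is then exactly a penalized least squares minimum plus a log-determinant; see \cite{KSF05}, \citet[Theorem 4]{ZV09} and \cite{ZK11}. Moreover, \citet[Section 6]{ZV09} point out that a ridge parameter of order $\sqrt n$ gives regret of order $\sqrt n$ for any bounded kernel. Both ideas are borrowed here, and the little that we need of them is proved below. These results do not treat estimated kernels, estimated scales or t-process errors.

Our observation is that h-likelihood does at least as well as this tuning, without being told to. The fitted h-likelihood is no smaller than its value at the point where the error scales are the true ones and the scale of the regression process is $n^{-1/2}$. At that point it is enough to use $\log(1+t)\le t$ and to complete two squares. The duality, the auxiliary posterior, the second maximizer and condition (\ref{logdet}) all disappear, and any number of curves is handled at once.

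Section 2 recalls the model. Section 3 describes the estimators, states the theorem and compares its conditions with those of WNLS. Section 4 gives two examples concerning these conditions, and Section 5 concludes. The proof is in the Appendix.

\section{Independent error regression models for batch data}

For $\nu>1$, the inverse gamma distribution $IG(\nu,\nu-1)$ has density
\[
g_\nu(t)=\frac{(\nu-1)^\nu}{\Gamma(\nu)}\,t^{-\nu-1}e^{-(\nu-1)/t},\qquad t>0,
\]
under which both $t$ and $1/t$ have finite means. An extended t-process $ETP(\nu,k)$ is a process which, given a scale drawn from $g_\nu$, is centred Gaussian with covariance kernel $k$ multiplied by that scale.

The theorem concerns one group of curves at a time, so we omit the group index. There are $J$ curves, with $J$ fixed, observed at common covariates $X=(x_1,\dots,x_n)$ and stacked in $y\in R^{nJ}$. Write $b=(1,\dots,1)^T\in R^J$, $A=bb^T$ and $f(X)=(f(x_1),\dots,f(x_n))^T$. The true model is
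\begin{equation}\label{true}
y=b\otimes f_0(X)+\epsilon,\quad \epsilon\,|\,r\sim N(0,R),\quad R=\phi_0\diag(r_1,\dots,r_J)\otimes I_n ,
\end{equation}
where $r_1,\dots,r_J$ are independent with density $g_{\nu_*}$, and $(r,\epsilon)$ is independent of $X$. Let $p_r(y)$ be the normal density of $y$ given $r$ and $X$. The true density, denoted by $p_{\phi_0}(y|f_0,X)$ in WNLS, is
\begin{equation}\label{mix}
p(y)=\int p_r(y)\prod_{j=1}^J g_{\nu_*}(r_j)\,dr .
\end{equation}

The assumed model takes the regression function to be $ETP(\nu_0,k(\cdot,\cdot;\theta))$, with $\theta\in\Theta\subset R^d$. Independently, the error of each curve is $ETP(\nu_1,k_\epsilon)$, where $k_\epsilon$ is the white noise kernel with variance $\phi$. Given the $J+1$ scales $s=(s_0,\dots,s_J)$, the vector $y$ is $N(0,C)$ with
\begin{equation}\label{assumed}
C=s_0A\otimes K_\theta+\phi\diag(s_1,\dots,s_J)\otimes I_n,\qquad K_\theta=(k(x_t,x_l;\theta))_{n\times n}.
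\end{equation}
We denote this density by $q_{\phi,\theta,s}(y)$. In WNLS it is $p_{\phi,\theta,s}(y|X)$.

\section{Estimation and information consistency}

\subsection{Estimation procedure}

Put $\beta=(\theta,\phi,\nu_0,\nu_1)$, and $\nu_j=\nu_1$ for $j\ge1$. With the regression function integrated out, the h-likelihood \citep{LN96} is
\[
h_1(s)=\log q_{\phi,\theta,s}(y)+\sum_{j=0}^J\log g_{\nu_j}(s_j).
\]
Since $\log q_{\phi,\theta,s}\le-\frac n2\sum_{j\ge1}\log(2\pi\phi s_j)$, the function $h_1$ tends to $-\infty$ as $s$ leaves compact subsets of $(0,\infty)^{J+1}$, and it has a maximizer. Let $\alpha=C^{-1}y$ and $C_j=s_j\,\partial C/\partial s_j$. The $C_j$ are nonnegative definite and sum to $C$. Every maximizer satisfies the score equations
\begin{equation}\label{score}
\alpha^TC_j\alpha=\tr(C^{-1}C_j)+2(\nu_j+1)-2(\nu_j-1)/s_j,\qquad j=0,\dots,J .
\end{equation}

Let $\hat\beta=(\hat\theta,\hat\phi,\hat\nu_0,\hat\nu_1)$ be an estimator of $\beta$, and let $\hat r=(\hat r_0,\dots,\hat r_J)$ be a measurable maximizer of $h_1$ at $\beta=\hat\beta$. WNLS compute $\hat\beta$ from an adjusted profile likelihood, but their proof uses only its consistency, and we too leave its construction free. It may depend on the data of other groups, and some of its components may be held fixed.

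\subsection{Information consistency}

Write $D[p_1,p_2]=\int(\log p_1-\log p_2)\,dp_1$ and
\[
L_n=\log p(y)-\log q_{\phi_0,\hat\theta,\hat r}(y).
\]
As in the proof of WNLS, the estimators are functions of the response being integrated. Hence $E_X(D[p,q_{\phi_0,\hat\theta,\hat r}])=E(L_n)$, where any other groups are averaged out as well. We write $S\preceq T$ when $T-S$ is nonnegative definite, and $a^+=\max(a,0)$. The conditions are as follows.

\begin{itemize}
\item[(A)] The kernel $k(x,z;\theta)$ is bounded by a constant $\kappa$ and is continuous in $\theta$. The function $f_0$ has finite norm $\|f_0\|_k$ in the reproducing kernel Hilbert space (RKHS) of $k(\cdot,\cdot;\theta_0)$.
\item[(B)] $(\hat\theta,\hat\phi)\to(\theta_0,\phi_0)$ in probability, and $(\hat\phi,\hat\nu_0,\hat\nu_1)$ takes values in a fixed compact subset of $(0,\infty)\times(1,\infty)^2$.
\item[(C)] At least one of the following holds:

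(C1) the $x_t$ have a common distribution, not depending on $n$;

(C2) for each $z$, $\sup_x|k(x,z;\theta)-k(x,z;\theta_0)|\to0$ as $\theta\to\theta_0$;

(C3) $K_{\theta_0}\preceq2K_{\hat\theta}$ with probability tending to one.
\end{itemize}

\noindent\textbf{Theorem 1} \textit{Assume (A)--(C).}

\textit{(i) $E(L_n^+)=o(n)$. In particular, $\limsup_n n^{-1}E_X(D[p,q_{\phi_0,\hat\theta,\hat r}])\le0$.}

\textit{(ii) If $\hat r_j\to r_j$ in probability for $j=1,\dots,J$, then $L_n/n\to0$ in probability. If this consistency also holds in mean, in the sense that}
\begin{equation}\label{mean}
E\{\log^+(r_j/\hat r_j)\}\to0,\qquad j=1,\dots,J,
\end{equation}
\textit{then $E|L_n|=o(n)$, and therefore}
\begin{equation}\label{limit}
\frac1nE_X\big(D[p,q_{\phi_0,\hat\theta,\hat r}]\big)\longrightarrow0\quad\text{as }n\to\infty .
\end{equation}

\vskip10pt\noindent\textbf{Remark 1} The conditions listed by WNLS are (A), (\ref{logdet}) and consistency of $\hat\beta$ and $\hat r$. They prove an upper bound and conclude (\ref{limit}), regarding $D$ as a divergence between two densities and so as nonnegative. Part (i) gives that upper bound, and (\ref{limit}) whenever $D\ge0$, without (\ref{logdet}) and without consistency of $\hat r$. However, $q_{\phi_0,\hat\theta,\hat r}$ need not integrate to one when the estimators depend on $y$. A lower bound is therefore required, and part (ii) supplies it.

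\vskip10pt\noindent\textbf{Remark 2} Conditions (C) and (\ref{mean}) are not in the list of WNLS, and Section 4 shows that the list alone implies neither the upper nor the lower bound. Their proof relies on the assertion $K_{\hat\theta}^{-1}K_{\theta_0}-I_n\to0$, which in operator norm gives (C3). Thus part (i) covers every case in which that step is valid. The other two alternatives are easier to check. Condition (C1) includes the usual independent random design, and (C2) holds for every design in a bounded $\mathcal X$ under their squared exponential plus linear kernel. The compactness in (B) is automatic in their proof, where $\hat r$ is computed at $\phi_0$ and fixed $\nu_0,\nu_1$.

Condition (\ref{mean}) is mild. Since $\tr(C^{-1}C_j)\le nJ$, equation (\ref{score}) gives $\hat r_j\ge c/n$ for a constant $c>0$. Hence (\ref{mean}) follows from consistency as soon as $P(\hat r_j<r_j/2)=o(1/\log n)$.

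\section{Examples}

These examples are not used in the proof. In both, $\hat\phi=\phi_0=1$, the parameters $\nu_0,\nu_1$ are fixed, (A), (B) and (\ref{logdet}) hold, $\hat r_0$ converges to a positive constant and the other $\hat r_j$ are consistent. Nevertheless (\ref{limit}) fails.

\subsection{Failure of the upper bound without (C)}

Take $J=2$, $x_t=nt$, $f_0=1$ and $k(x,z;\theta)=(1-\theta|x-z|)^+$ for $0\le\theta\le1$. Let $\theta_0=0$ and $\hat\theta=1/n$. Then $\|f_0\|_k=1$ and $K_{\theta_0}$ has rank one, but $K_{\hat\theta}=I_n$.

The fitted model treats the $n$ pairs of responses as independent $N(0,\Sigma_s)$ vectors, with $\Sigma_s=s_0A+\diag(s_1,s_2)$. Their sample second moment matrix $S$ converges in probability to $\Sigma_{(1,r_1,r_2)}$, and
\[
-\tfrac2n\log q_{1,\hat\theta,s}=\log|2\pi\Sigma_s|+\tr(\Sigma_s^{-1}S)\ge\log|2\pi S|+2 .
\]
The gap in this inequality tends to zero only if the eigenvalues of $\Sigma_s^{-1}S$ tend to one. So $h_1(\hat r)\ge h_1(1,r_1,r_2)$ forces $\hat r\to(1,r_1,r_2)$ in probability.

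The same inequality and (\ref{pr}) below give $2E(L_n)/n\ge E\log\{|S|/(r_1r_2)\}-o(1)$. Let $W\preceq S$ be the centred sample covariance matrix. Then $n^2|W|/(r_1r_2)$ is distributed as a product of $\chi^2_{n-1}$ and $\chi^2_{n-2}$ variables, so $E\log\{|W|/(r_1r_2)\}\to0$. Fatou's lemma applied to $\log(|S|/|W|)\ge0$ yields
\[
\liminf_n\,2E(L_n)/n\ge E\log(1+1/r_1+1/r_2)>0 .
\]

\subsection{Failure of the lower bound without (\ref{mean})}

Take $J=1$, independent $x_t$ uniform on $(0,1)$, $f_0=0$ and $k(x,z;\theta)=\sin(\theta x)\sin(\theta z)$ for real $\theta$, with $\theta_0=0$. Then (C1) holds. Outside the event $B_n=\{x_1\le(\log n)^{-1/2}\}$ put $\hat\theta=0$. There $\hat r_0$ is the mode of $g_{\nu_0}$ and $\hat r_1=(\|y\|^2+2\nu_1-2)/(n+2\nu_1+2)$. As $P(B_n)\to0$, the estimators are consistent.

Almost surely the $x_t$ are linearly independent over the rationals. By Kronecker's approximation theorem, the vectors $(\sin\theta x_t)_{t\le n}$ are then dense in $[-1,1]^n$. On $B_n$ let $\hat\theta$ be the first rational, in a fixed enumeration, for which $a=(\sin\hat\theta x_t)_{t\le n}$ satisfies $\|y-\|y\|a\|^2<1/n$. At $s=(1,1/n)$ we have $C=aa^T+I_n/n$. Thus $\log|C|\le-n\log n+\log(1+n^2)$, and (\ref{squares}) below, with $u=\|y\|a$, gives $y^TC^{-1}y\le1+\|y\|^2$. From $h_1(\hat r)\ge h_1(s)$,
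\[
2\log q_{1,\hat\theta,\hat r}(y)\ge n\log n-cn-\|y\|^2\quad\text{on }B_n .
\]
Here $y$ is independent of $B_n$, $E\|y\|^2=n$ and $E\log p(y)=O(n)$. Using Theorem 1(i) outside $B_n$, we obtain $E(L_n)/n\le-\frac12(\log n)^{1/2}+o(1)\to-\infty$.

\section{Concluding remarks}

Information consistency of the independent error model follows from evaluating the h-likelihood at one point. The same evaluation gives a rate when $\theta_0$ and $\phi_0$ are known. Taking $u=f_0(X)$ and $V=R$ in (\ref{upper}) shows that $E(L_n^+)\le c(1+\|f_0\|_k^2)\sqrt n$ for every bounded kernel and every design. The argument uses the random scale of the regression process, that is $\nu_0<\infty$, which is also the setting of the proof in WNLS.

The estimators $\hat\theta$ in Section 4 are constructed for the purpose. We have not decided whether the adjusted profile likelihood estimator has further properties that make the requirements in Remark 2 unnecessary for it.

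\section*{Appendix}

\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

Below, $c$ is a positive constant that may change from line to line. It depends only on $J$, $\kappa$, $\phi_0$, $\nu_*$ and the compact set in (B). Sums over $j$ run from $1$ to $J$ unless indicated. The main step is (\ref{upper}). Inequality (\ref{lower}) serves only for the lower bound, and (\ref{phi}) only when $\phi$ is estimated.

\vskip10pt\noindent\textbf{Lemma 1} \textit{Let $|k|\le\kappa$. Fix $X$, $y$ and $\beta$, with $(\phi,\nu_0,\nu_1)$ in the compact set of (B). Let $\hat r$ maximize $h_1$ and put $q=q_{\phi,\theta,\hat r}(y)$. Take $M\ge0$ and $u\in R^n$ with $uu^T\preceq MK_\theta$, and any $v_1,\dots,v_J>0$. Put $e=y-b\otimes u$ and $V=\diag(v_1,\dots,v_J)\otimes I_n$. Then}
\begin{align}
&-2\log q\le\log|2\pi V|+e^TV^{-1}e+\sqrt n\Big\{M+c\sum_j(v_j+1/v_j)\Big\},\label{upper}\\
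&-2\log q\ge n\sum_j\log(2\pi\phi\hat r_j)+nJ-\min\Big\{nJ,\;c\sum_j1/\hat r_j\Big\},\label{lower}\\
&\,|\log q_{\phi_0,\theta,\hat r}(y)-\log q|\le cn|\phi-\phi_0| .\label{phi}
\end{align}

\noindent\textbf{Proof}: Consider the trial point $s=(n^{-1/2},v_1/\phi,\dots,v_J/\phi)$. There $C=V+s_0G$, with $G=A\otimes K_\theta$. Since $h_1(\hat r)\ge h_1(s)$ and $-c(t+1/t)\le\log g_{\nu_j}(t)\le c$,
\[
-2\log q\le\log|2\pi C|+y^TC^{-1}y+c\sum_{j=0}^J(s_j+1/s_j).
\]
Applying $\log(1+t)\le t$ to the eigenvalues of $s_0V^{-1}G$ gives
\[
\log|C|-\log|V|\le s_0\tr(V^{-1}G)\le\kappa\sqrt n\sum_j1/v_j .
\]
Let $m=b\otimes u$, so that $mm^T\preceq MG$, and let $\alpha=C^{-1}y$. Then
\begin{align}
y^TC^{-1}y&=(2\alpha^Te-\alpha^TV\alpha)+(2\alpha^Tm-s_0\alpha^TG\alpha)\notag\\
&\le e^TV^{-1}e+M/s_0,\label{squares}
\end{align}
by completing the square in each bracket, with $\alpha^Tm\le(M\alpha^TG\alpha)^{1/2}$ in the second. These three displays give (\ref{upper}).

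From now on $C$, $C_j$ and $\alpha$ are evaluated at $\hat r$. Put $\hat R=\sum_jC_j=\phi\diag(\hat r_1,\dots,\hat r_J)\otimes I_n\preceq C$. Sum (\ref{score}) over $j\ge1$, and apply $t\ge1+\log t$ to the eigenvalues of $C^{-1}\hat R$:
\begin{align*}
y^TC^{-1}y\ge\alpha^T\hat R\alpha&\ge\tr(C^{-1}\hat R)-c\sum_j1/\hat r_j\\
&\ge nJ+\log|\hat R|-\log|C|-c\sum_j1/\hat r_j .
\end{align*}
Together with the trivial bound $-2\log q\ge\log|2\pi\hat R|$, this is (\ref{lower}).

Finally, summing (\ref{score}) over $j\ge0$ gives $y^TC^{-1}y\le nJ+c$. Replacing $\phi$ by $\phi_0$ turns $C$ into a matrix between $C/\lambda$ and $\lambda C$, where $\lambda=\max(\phi/\phi_0,\phi_0/\phi)$. So $2\log q$ changes by at most $nJ\log\lambda+(\lambda-1)(nJ+c)$, which proves (\ref{phi}). $\sharp$

\vskip10pt\noindent\textbf{Proof of Theorem 1}:

\textit{Step 1: conditioning on the true scales.} We have $E\log^+(p/p_r)\le E(p/p_r)=1$. In the other direction, (\ref{mix}) is a product of $J$ integrals. The $j$th integrand is proportional to $t^{-n/2-\nu_*-1}e^{-a/t}$ for some $a>0$, so on $[r_j,(1+1/n)r_j]$ it is at least $c$ times its value at $r_j$. Hence $p\ge p_r\prod_j\{c\,r_jg_{\nu_*}(r_j)/n\}$, and
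\begin{equation}\label{pr}
E|\log p(y)-\log p_r(y)|=O(\log n).
\end{equation}
Also $E|\hat\phi-\phi_0|\to0$ by (B). In view of (\ref{phi}) and (\ref{pr}), it suffices to prove the theorem with $L_n$ replaced by
\[
\Lambda_n=\log p_r(y)-\log q_{\hat\phi,\hat\theta,\hat r}(y).
\]
Note that $-2\log p_r(y)=\log|2\pi R|+Q$, where $Q=\epsilon^TR^{-1}\epsilon\sim\chi^2_{nJ}$.

\textit{Step 2: choice of $u$.} Fix $0<\delta<1$. We find a constant $M$ and a random vector $u$ such that
\begin{equation}\label{approx}
uu^T\preceq MK_{\hat\theta},\qquad n^{-1}\|f_0(X)-u\|^2\le2\delta^2+2\Delta_n,
\end{equation}
where the $\Delta_n\ge0$ are uniformly bounded and tend to zero in probability. By the Cauchy-Schwarz inequality, a function $f$ of norm $\|f\|$ in the RKHS of $k(\cdot,\cdot;\theta)$ satisfies $\sup|f|\le\sqrt\kappa\|f\|$ and $f(X)f(X)^T\preceq\|f\|^2K_\theta$. Under (C3) we may therefore take $M=2\|f_0\|_k^2$, with $u=f_0(X)$ when $K_{\theta_0}\preceq2K_{\hat\theta}$ and $u=0$ otherwise.

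Under (C1) or (C2), use the density of finite kernel expansions in the RKHS to choose a finite sum $F_\theta=\sum_la_lk(\cdot,z_l;\theta)$ with $\sup|f_0-F_{\theta_0}|\le\delta$. For every $\theta$, the squared norm of $F_\theta$ in its own RKHS is at most $M=\kappa(\sum_l|a_l|)^2$. So (\ref{approx}) holds with $u=F_{\hat\theta}(X)$ and $\Delta_n=n^{-1}\|F_{\hat\theta}(X)-F_{\theta_0}(X)\|^2\le4\kappa M$. For any $\eta>0$,
\[
E(\Delta_n)\le\max_tE\sup_{\|\theta-\theta_0\|<\eta}|F_\theta(x_t)-F_{\theta_0}(x_t)|^2+4\kappa M\,P(\|\hat\theta-\theta_0\|\ge\eta).
\]
As $\eta\to0$, the first term tends to zero uniformly in $n$, by bounded convergence under (C1) and directly under (C2). For fixed $\eta$, the second tends to zero by (B). Thus $E(\Delta_n)\to0$.

\textit{Step 3: the upper bound.} Apply (\ref{upper}) at $\hat\beta$, with this $u$ and $V=R$. Here $e=\epsilon+b\otimes(f_0(X)-u)$. With $w=\sum_j1/(\phi_0r_j)$,
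\[
e^TR^{-1}e\le(1+\delta)Q+(2/\delta)\,w\,\|f_0(X)-u\|^2 .
\]
Hence
\[
\frac{2\Lambda_n^+}{n}\le\frac{\delta Q}{n}+4w\Big(\delta+\frac{\Delta_n}{\delta}\Big)+\frac1{\sqrt n}\Big\{M+c\sum_j(r_j+1/r_j)\Big\}.
\]
The variables $r_j$, $1/r_j$ and $w$ are integrable, and $E(w\Delta_n)\to0$ by dominated convergence. So $\limsup_n2E(\Lambda_n^+)/n\le\delta\{J+4E(w)\}$. Letting $\delta\to0$ proves (i).

\textit{Step 4: the lower bound.} By (\ref{lower}),
\[
\frac{2\Lambda_n}{n}\ge-\sum_j\log^+\frac{r_j}{\hat r_j}+J\log\frac{\hat\phi}{\phi_0}+\Big(J-\frac Qn\Big)-\min\Big\{J,\;\frac cn\sum_j\frac1{\hat r_j}\Big\}.
\]
Suppose that $\hat r_j\to r_j$ in probability. The second and fourth terms are bounded and tend to zero in probability, and the third has mean square $2J/n$. These three terms therefore tend to zero in mean. The first tends to zero in probability, and in mean under (\ref{mean}). Together with (i), this proves (ii). $\sharp$

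\end{document}
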